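# One-Hidden-Layer Generators Can Need Output Weight $K^{\Omega(\log\log K)}$ to Route $K$ Gaussian Clusters Accurately

Claude

*Autonomous unpublished manuscript*

## Abstract

A generator with a Gaussian mixture latent space should send each latent cluster to its assigned data manifold. The existence theorem behind MMGAN achieves this for clusters at distance of order $\sqrt d$ in $\mathbb R^d$. We study how much closer the clusters can be at polynomial cost. We consider at most $K$ unit-variance clusters whose means lie in a ball of radius $O(\Delta)$. Clusters assigned to different manifolds are $\Delta$ apart, where $\Delta$ is a large multiple of $\sqrt{\log K}$. The manifolds lie in a bounded region, the generator has one hidden layer and a bounded activation, and the root mean square error must be at most $1/K$ on every cluster. The cost is the total norm of the output weights.

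If each manifold has one cluster, polynomial cost suffices in every dimension. If clusters may share a manifold, we determine the worst-case cost up to constants in the exponent. It is polynomial exactly when $\Delta=\Omega(\sqrt d)$, and it is $K^{\Theta(\log\log K)}$ for $d\ge\log^2K$. The lower bound uses two manifolds and rests on Huygens' principle for the determinant.

## Introduction

Data sets with several classes are often modeled as unions of disjoint manifolds. MMGAN (Pandeva and Schubert 2019) mirrors this structure with a mixture of spherical Gaussians in the latent space. Its Theorem 1 places the means at vertices of a cube with side of order $\sqrt d$, so that the annuli carrying the Gaussians are disjoint. It then obtains a one-hidden-layer network mapping each annulus close to one manifold. The theorem gives no bound on this network.

The distance $\sqrt d$ looks wasteful. The nearest mean already identifies the cluster of a sample at distance of order $\sqrt{\log K}$, in any dimension. One may therefore hope that a network of polynomial size still works at that distance.

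We show when this hope is justified. Assume that the means lie in a ball of radius $O(\Delta)$, that the error is $1/K$, and put
$$A=2+\min\{d/\log K,\ \log K\}.$$

- **Lower bound (Theorem 1).** For $d\ge\log K$ there are two groups of clusters, $\Delta$ apart, that cannot be sent to two manifolds in parallel hyperplanes at unit distance with total output weight below $K^{c\log A-1}$. This holds for every bounded activation, any width and any hidden weights. The clusters within one group overlap.
- **Upper bound (Theorem 2).** For every nonconstant bounded continuous activation, width and output weight $K^{C\log A}$ suffice to merge given polynomial-size generators of the individual manifolds. With one cluster per manifold, $K^C$ suffices.

Thus the distance $\sqrt d$ can be reduced to order $\sqrt{\log K}$ when clusters and manifolds correspond one to one. Once clusters share a manifold, it cannot be reduced by more than a constant factor at polynomial cost.

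## Related Work

The MMGAN theorem builds on Khrulkov and Oseledets (2019), who leave the size of the generator open. Mixture priors also appear in Gurumurthy, Sarvadevabhatla, and Babu (2017). Lower bounds for multi-modal generation, such as that of Salmona et al. (2022), concern the Lipschitz constant under a unimodal prior. That obstruction is absent here, because our two groups of clusters are far apart.

Our lower bound is a depth separation. Eldan and Shamir (2016) and Daniely (2017) separate one hidden layer from two with oscillating targets, and Lee et al. (2017) prove a separation in Barron norm. Recent work treats Gaussian inputs (Bortolotto, Ganacim, and Oliveira 2026) and diffusion scores (Dogariu and Bruna 2026). Closest to ours are the targets of Safran, Reichman, and Valiant (2024) and of arXiv:2612.41251, which are constant on separated clusters. These results hold at constant error, and the second needs no weight restriction. However, they use exponentially many clusters, and their bounds are polynomial in that number. To our knowledge, no bound superpolynomial in the number of clusters was known for separated groups of equal-variance Gaussians.

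Several ingredients have earlier sources. Gårding (1947) showed that the determinant operator on Hermitian matrices has a fundamental solution supported on matrices of rank at most one. Lemma 1 is an explicit Kirchhoff formula for that operator, together with a norm estimate. Derksen (2016) used the small correlation of the determinant with rank-one tensors to bound its nuclear norm. Gatmiry, Kelner, and Lee (2024) use smoothing and Hermite expansions to approximate scores of Gaussian mixtures. An upper bound of the form $K^{O(\log\log K)}$ occurs in a different problem, noisy population recovery (Lovett and Zhang 2015).

## Generators with a Gaussian Mixture Latent Space

Fix constants $\beta\ge2$ and $\alpha\ge50\beta^2$. The latent dimension is $d$, and
$$L=\log K,\qquad \Delta=\alpha\sqrt L,\qquad R=\beta\Delta,\qquad A=2+\min\{d/L,L\}.$$

A **layout** consists of at most $K$ means $\mu_k\in\mathbb R^d$ with $|\mu_k|\le R$ and labels $\ell(k)$, such that $|\mu_k-\mu_l|\ge\Delta$ whenever $\ell(k)\ne\ell(l)$. Cluster $k$ is $\mathcal N(\mu_k,\mathbb I_d)$, and $\|\cdot\|_k$ is its $L^2$ norm.

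A **network** is a map
$$G(z)=a_0+\sum_{j=1}^Wa_j\,\phi(\langle w_j,z\rangle+b_j),\qquad a_j\in\mathbb R^p,$$
where $\phi$ is measurable and $|\phi|\le1$. Its **weight** is $\operatorname{wt}(G)=\sum_{j\ge1}|a_j|$. It **routes** the layout to manifolds $\mathcal X_i\subset\mathbb R^p$ with error $\epsilon$ if
$$\|\operatorname{dist}(G,\mathcal X_{\ell(k)})\|_k\le\epsilon\quad\text{for all }k.$$
This is the mean square form of one half of the Hausdorff guarantee of MMGAN. A uniform guarantee on the annuli is impossible once annuli with different labels intersect.

Throughout, $g$ has law $\gamma=\mathcal N(0,\mathbb I_d)$. For a polynomial $P(\xi)=\sum c_{\mathbf i}\xi^{\mathbf i}$ in orthonormal coordinates, put
$$\|P\|^2=\sum\mathbf i!\,|c_{\mathbf i}|^2,\qquad H_P=\sum c_{\mathbf i}\mathrm{He}_{\mathbf i},$$
where $\mathrm{He}_{\mathbf i}$ are the monic Hermite polynomials. We use three standard facts (Janson 1997; Beauzamy et al. 1990).

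**(F1)** We have $\|H_P\|_{L^2(\gamma)}=\|P\|$. If $P=\langle w,\cdot\rangle^t$ with $|w|=1$, then $H_P=\mathrm{He}_t(\langle w,\cdot\rangle)$. For bounded $u$,
$$P(\partial)(u*\gamma)(y)=\mathbb E[u(y+g)H_P(g)].$$

**(F2)** If $\deg P\le t$, then $\|H_P\|_{L^4(\gamma)}\le3^{t/2}\|P\|$.

**(F3)** The norm is invariant under complex unitary changes of variables, and it is multiplicative for polynomials in disjoint variables. Let $P,Q$ be homogeneous of degrees $s,t$. Then $\|PQ\|^2\le\binom{s+t}{s}\|P\|^2\|Q\|^2$. On the unit sphere of $\mathbb C^d$, the function $s!\,|P|^2$ is at most $\|P\|^2$ and has mean $\|P\|^2/\binom{d+s-1}{s}$.

## The Cost of Routing

The idea of the lower bound is as follows. We take the latent space to be a space of Hermitian matrices. A matrix of Euclidean norm one has a very small determinant, so every smoothed neuron almost solves $\det(\partial)F=0$. The value at the origin of a solution is determined by its derivatives along a distant manifold of low dimension, and few clusters suffice to cover that manifold. A network of small weight that is close to $1$ on these clusters must then be close to $1$ on average at the origin too.

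### A Huygens Formula for the Determinant

Let $\mathcal H\cong\mathbb R^{n^2}$ be the Hermitian $n\times n$ matrices, with $\langle\xi,y\rangle=\operatorname{tr}(\xi y)$. Write $e_j(\xi)$ and $h_j(\xi)$ for the elementary and complete symmetric polynomials of the eigenvalues, so that $e_n=\det$. Let $r=\lambda\sqrt n$ with $\lambda\ge1$. For a unit vector $x\in\mathbb C^n$ define
$$\Lambda_j(u)=\sum_{i=0}^{n-1-j}\binom{n-1-j}{i}\frac{u^i}{(i+j)!},\qquad
P_x(\xi)=\sum_{j=0}^{n-1}(-r)^je_j(\xi)\,\Lambda_j(r\,x^*\xi x).$$
Let $x$ be uniform on the unit sphere of $\mathbb C^n$ and $v$ uniform in its unit ball. For smooth $F:\mathcal H\to\mathbb R$ put
$$\mathcal SF=\mathbb E_x\big[(P_x(\partial)F)(r\,xx^*)\big],\qquad
\mathcal BF=\frac{(-r)^n}{n!}\,\mathbb E_v\big[(\det(\partial)F)(r\,vv^*)\big].$$

**Lemma 1.** *For every smooth $F$ we have $F(0)=\mathcal SF+\mathcal BF$. Moreover, $\deg P_x\le n-1$ and $\|P_x\|\le(8\lambda)^n$.*

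*Proof.* Both sides of the identity are compactly supported distributions applied to $F$. It therefore suffices to test $F=e^{\langle\xi,\cdot\rangle}$. Replacing $r\xi$ by $\xi$, we may take $r=1$ in this computation.

The squared moduli of the coordinates of $x$ are uniform on a simplex. The vector $v$ has the law of the first $n$ coordinates of a uniform unit vector in $\mathbb C^{n+1}$. The moments of the uniform distribution on a simplex give
$$\mathbb E(x^*\xi x)^t=\frac{t!\,(n-1)!}{(n-1+t)!}h_t(\xi),\qquad
\mathbb E(v^*\xi v)^t=\frac{t!\,n!}{(n+t)!}h_t(\xi).$$
By the Leibniz rule,
$$e^u\Lambda_j(u)=\frac{u^{-j}}{(n-1)!}\frac{d^{\,n-1-j}}{du^{\,n-1-j}}\big(u^{n-1}e^u\big)=\sum_{t\ge0}\frac{(n-1+t)!}{(n-1)!\,t!\,(t+j)!}u^t.$$
Hence
$$\mathcal SF=\sum_{j=0}^{n-1}(-1)^je_j\sum_{t\ge0}\frac{h_t}{(t+j)!},$$
and $\mathcal BF$ is the corresponding term with $j=n$. Since $\sum_j(-1)^je_jh_{s-j}=0$ for $s\ge1$, the total is $1=F(0)$.

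We now bound the norm. The entries of $\xi$ arise from real orthonormal coordinates by a unitary change of variables. In the entries, $e_j$ is a signed sum of $\binom njj!\le n^j$ distinct square-free monomials. The linear form $x^*\xi x$ has norm one. For $t=i+j\le n-1$, (F3) gives
$$\|e_j\cdot(x^*\xi x)^i\|^2\le\binom ti\,n^j\,i!\le2^nn^t.$$
For fixed $t$, the binomial coefficients in the definition of $P_x$ sum to at most $2^n$. Therefore
$$\|P_x\|\le2^{3n/2}\sum_{t<n}\frac{(\lambda n)^t}{t!}\le(2^{3/2}e\lambda)^n\le(8\lambda)^n.\qquad\square$$

For $n=2$ the operator $\det(\partial)$ is the wave operator in three space dimensions, and Lemma 1 is Kirchhoff's formula.

### The Lower Bound

To treat all dimensions, we use $N$ copies of $\mathcal H$. Let $m=nN$ and $d\ge n^2N$, and identify $\mathcal H^N$ with a coordinate subspace of $\mathbb R^d$. Let $\mathcal Y\subset\mathcal H^N$ consist of the points in which each block is either $0$ or $r\,xx^*$ for some unit vector $x$, and at least $N/2$ blocks are nonzero.

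**Lemma 2.** *Let $f$ be a scalar network. Suppose that every $y\in\mathcal Y$ is within distance $\sqrt m$ of a point $\mu$ with $\|f-1\|_{L^2(\mathcal N(\mu,\mathbb I_d))}\le\epsilon$. Then*
$$|\mathbb Ef(g)-1|\le(96\lambda)^m\epsilon+(32\lambda)^m\,n^{-m/4}\operatorname{wt}(f).$$

*Proof.* Put $u=f-1$ and $F=u*\gamma$. The left side is $|F(0)|$. Let $\delta_0$ denote evaluation at zero in one block. Applying Lemma 1 in every block gives
$$\delta_0^{\otimes N}=\sum_{|I|\ge N/2}\mathcal S^{\otimes I}\otimes(\delta_0-\mathcal S)^{\otimes I^c}+\sum_{|I|<N/2}\mathcal S^{\otimes I}\otimes\mathcal B^{\otimes I^c},$$
where $I$ ranges over subsets of $\{1,\dots,N\}$.

*The first sum.* It expands into at most $3^N$ signed terms. Applied to $F$, each is an average of values $Q(\partial)F(y)$ with $y\in\mathcal Y$. Here $Q$ is a product of polynomials $P_x$ in different blocks, so $\deg Q\le m$ and $\|Q\|\le(8\lambda)^m$.

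Choose $\mu$ for $y$ as in the hypothesis, and let $\varrho=e^{\langle y-\mu,g\rangle-|y-\mu|^2/2}$. Hölder's inequality gives
$$\mathbb E|u(y+g)|^{4/3}=\mathbb E\big[|u(\mu+g)|^{4/3}\varrho\big]\le\epsilon^{4/3}\|\varrho\|_{L^3}\le\epsilon^{4/3}e^m.$$
By (F1), (F2) and Hölder's inequality again,
$$|Q(\partial)F(y)|\le\epsilon\,e^{3m/4}\,3^{m/2}\|Q\|\le(32\lambda)^m\epsilon.$$
The first sum thus contributes at most $(96\lambda)^m\epsilon$.

*The second sum.* Each term annihilates constants, so it suffices to consider one neuron. After convolution with $\gamma$, a neuron has the form $\psi(\langle w,\cdot\rangle)$ with $|w|=1$. By (F1), $|\psi^{(t)}|\le\sqrt{t!}$ everywhere.

Fix $I$ and put $s=|I^c|>N/2$. Let $w_i\in\mathcal H$ be the blocks of $w$. The term for $I$ is an average of expressions
$$\Big(\frac{(-r)^n}{n!}\Big)^{s}\,\prod_{i\notin I}\det w_i\;\sum_tQ_t(w)\,\psi^{(t+ns)}(\langle w,y\rangle).\tag{1}$$
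Here $Q_t$ are the homogeneous parts of a product $Q$ of $N-s$ polynomials $P_x$. In particular, $t+ns\le m$.

The $ns$ eigenvalues of the blocks $w_i$ with $i\notin I$ have squares summing to at most one. By the inequality of arithmetic and geometric means,
$$\prod_{i\notin I}|\det w_i|\le(ns)^{-ns/2}.$$
We also have $(t+ns)!\le2^m\,t!\,(ns)^{ns}$ and $r^n/n!\le(e\lambda/\sqrt n)^n$. Finally, (F3) and Lemma 1 give
$$\sum_t\sqrt{t!}\,|Q_t(w)|\le\sqrt{m+1}\,\|Q\|\le2^{m/2}(8\lambda)^{m-ns}.$$
Hence (1) has absolute value at most $(16\lambda)^mn^{-ns/2}\le(16\lambda)^mn^{-m/4}$. Summing over at most $2^m$ sets $I$ and over the neurons completes the proof. $\square$

**Theorem 1.** *For every $\eta\in(0,1]$ there is $c=c(\alpha,\eta)>0$ such that, for all sufficiently large $K$ and all $d\ge\log K$, some layout in $\mathbb R^d$ with labels $0,1$ has the following property. Let $\mathcal X_0\subset\{x_1=0\}$ and $\mathcal X_1\subset\{x_1=1\}$ be any manifolds in $\mathbb R^p$. Every network $G$ that routes the layout to them with error $K^{-\eta}$ satisfies*
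$$\operatorname{wt}(G)\ge K^{\,c\log A-1}.$$

*Proof.* Choose $\kappa\in(0,1]$ with $\kappa\log(192\alpha/\sqrt\kappa)\le\eta/4$, and let $K$ be so large that $\kappa L\ge1$. Set
$$n=\lfloor\min\{d/L,\kappa L\}\rfloor,\qquad N=\lfloor\kappa L/n\rfloor,\qquad m=nN,\qquad\lambda^2=2\Delta^2/m.$$
Then $n,N\ge1$, $\kappa L/2\le m\le\kappa L$, and $n^2N=nm\le d$. Also $1\le\lambda\le2\alpha/\sqrt\kappa$, so
$$(96\lambda)^m\le K^{\eta/4}.$$
All points of $\mathcal Y$ have norm between $\Delta$ and $\sqrt2\Delta$.

Take a $1/(2\lambda)$-net of the unit sphere of $\mathbb C^n$ with at most $(1+4\lambda)^{2n}$ points. The means with label $1$ are the points of $\mathcal Y$ whose nonzero blocks come from this net. Their number is at most $(6\lambda)^{2m}\le\sqrt K$. The only mean with label $0$ is the origin. This is a layout. Since $|xx^*-x'x'^*|\le2|x-x'|$, every point of $\mathcal Y$ is within $\sqrt N\,r/\lambda=\sqrt m$ of a mean with label $1$.

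Let $f$ be the first coordinate of $G$. Then $|f-i|\le\operatorname{dist}(G,\mathcal X_i)$ for $i=0,1$. In particular $|\mathbb Ef(g)|\le K^{-\eta}$, and Lemma 2 yields
$$1-K^{-\eta}\le K^{-3\eta/4}+K^{1/4}n^{-m/4}\operatorname{wt}(G).$$
For large $K$ it follows that $\operatorname{wt}(G)\ge\frac12K^{(\kappa/8)\log n-1/4}$. Finally, $A\le4n/\kappa$ and $(\kappa/8)\log(4/\kappa)\le1/4$. The claim follows with $c=\kappa/8$. $\square$

If each output weight is at most $K^{O(1)}$, Theorem 1 gives width at least $K^{c\log A-O(1)}$.

One more nonlinearity removes the obstruction. Let $\phi$ clip its argument to $[0,1]$, and consider
$$\phi\Big(\sum_{\ell(k)=1}\phi\big(\langle\mu_k,z\rangle/|\mu_k|-\Delta/2\big)\Big).$$
By Gaussian tail bounds, this equals the label with probability at least $1-K^{-100}$ on every cluster of our layout. It has two hidden layers and at most $K$ neurons. The inner sum already classifies correctly by a threshold, so the difficulty lies in producing the right value, as a generator must.

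### The Matching Upper Bound

From now on, constants may depend on $\alpha$, $\beta$ and $\phi$. A **cosine sum of complexity $B$** is a finite sum $\sum_ja_j\cos(\langle w_j,z\rangle+b_j)$ with $\sum_j|a_j|\le B$ and all $|w_j|\le B$. A product of cosine sums of complexities $B,B'\ge1$, one of them scalar, has complexity $2BB'$. We also use the following fact, obtained by reflecting to a periodic function and taking a Fejér mean.

**(F4)** A Lipschitz function on $[-U,U]$, $U\ge1$, is within $\delta$ there of a cosine sum whose values on $\mathbb R$ stay in the range of the function. The complexity is polynomial in $U$, $1/\delta$, the supremum and the Lipschitz constant.

**Lemma 3.** *Let $K$ be large. For every layout and label $i$ there is a cosine sum $\psi_i$ of complexity $K^{C\log A}$ with*
$$\|\psi_i-\mathbb 1[\ell(k)=i]\|_k\le3K^{-5}\quad\text{for all }k.$$
*If all labels are distinct, complexity $K^C$ suffices.*

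*Proof.* **Step 1: smoothing the posterior.** Let $\pi_k(z)$ be proportional to $e^{\langle\mu_k,z\rangle-|\mu_k|^2/2}$, with $\sum_k\pi_k=1$. Put
$$q=\sum_{\ell(k)=i}\pi_k,\qquad F(z)=\mathbb E\,q(z+\sqrt{11}\,g).$$
We have $\pi_l\le\min\{1,\pi_l/\pi_k\}\le(\pi_l/\pi_k)^{1/24}$. Together with Jensen's inequality, this gives
$$\|F-\mathbb 1[\ell(k)=i]\|_k^2\le\sum_{\ell(l)\ne\ell(k)}\mathbb E\,\pi_l(\mu_k+\sqrt{12}\,g)\le\sum_{\ell(l)\ne\ell(k)}e^{-|\mu_k-\mu_l|^2/96}\le K^{-10}.$$

**Step 2: truncation.** By (F1), $F=\sum_tH_{Q_t}$, where $Q_t$ is the Taylor term of degree $t$ at zero of $\xi\mapsto\mathbb E\,q(\xi+\sqrt{12}\,g)$. Likewise, $q(\sqrt{12}\,\cdot)=\sum_t12^{t/2}H_{Q_t}$. Since $|q|\le1$, we get $\|Q_t\|\le12^{-t/2}$.

Let $F_\tau=\sum_{t\le\tau}H_{Q_t}$. By (F2), $\|F-F_\tau\|_{L^4(\gamma)}\le2^{-\tau}$. The Cauchy–Schwarz inequality then gives
$$\|F-F_\tau\|_k\le2^{-\tau}e^{R^2/4}.$$
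Take the least $\tau$ for which this is at most $K^{-5}$. Then $L\le\tau=O(L)$ and $R^2\le3\tau$.

**Step 3: decomposition into ridge functions.** For homogeneous $Q$ of degree $t$, let $\|Q\|_*$ be the least $\sum_j|c_j|$ over representations
$$Q=\sum_jc_j\langle w_j,\cdot\rangle^t/\sqrt{t!},\qquad w_j\in\mathbb R^d,\ |w_j|=1.$$
We bound $\|Q_t\|_*$ in two ways for $1\le t\le\tau$.

For the first bound, the dual norm of $\|\cdot\|_*$ with respect to the inner product of $\|\cdot\|$ is $\sqrt{t!}\max_{|w|=1}|P(w)|$, with $w$ real. The maximum over complex unit vectors $w+\mathrm iw'$ is at most $2^t$ times the real one. Indeed, $2^{-t}P(w+\mathrm iw')$ is a Fourier coefficient of $\theta\mapsto P(w\cos\theta+w'\sin\theta)$. The mean value in (F3) and duality now give
$$\|Q_t\|_*\le2^t\binom{d+t-1}{t}^{1/2}\|Q_t\|\le\big(e(1+d/\tau)\big)^{\tau/2}.\tag{2}$$

For the second bound, put $x_k=\langle\mu_k,\xi\rangle$ and write
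$$q(z+\xi)=\frac{\sum_{\ell(k)=i}\pi_k(z)e^{x_k}}{1+\sum_k\pi_k(z)(e^{x_k}-1)}.$$
Expand this as a formal power series in the $x_k$. The absolute values of the coefficients of degree $t$ sum to at most the coefficient of $s^t$ in $e^s/(2-e^s)$. Evaluating at $s=1/2$ shows that this is at most $5\cdot2^t$. With independent uniform signs $\sigma_j$, polarization gives
$$x_{k_1}\cdots x_{k_t}=\frac1{t!}\,\mathbb E_\sigma\Big[\sigma_1\cdots\sigma_t\Big\langle\sum_j\sigma_j\mu_{k_j},\xi\Big\rangle^t\Big].$$
Each monomial therefore has $\|\cdot\|_*\le(tR)^t$. Averaging over $z=\sqrt{12}\,g$ yields
$$\|Q_t\|_*\le5(2\tau R)^\tau.\tag{3}$$

The bound (2) is $(2+d/L)^{O(\tau)}$, and (3) is $(2+L)^{O(\tau)}$. Writing $\mathrm{he}_t=\mathrm{He}_t/\sqrt{t!}$, we conclude from (F1) that
$$F_\tau=\sum_jc_j\,\mathrm{he}_{t_j}(\langle w_j,\cdot\rangle),\qquad t_j\le\tau,\quad|w_j|=1,\quad\sum_j|c_j|\le A^{C_1\tau}.$$

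**Step 4: passing to cosines.** Let $U=V\sqrt{\tau A}$ for a constant $V\ge3$, and let $S=(4eV^2A)^{\tau/2}$. The formula $\mathrm{He}_t(u)=\mathbb E(u+\mathrm ig_1)^t$ gives $|\mathrm{He}_t(u)|\le(|u|+\sqrt t)^t$. For $t\le\tau$ it follows that $|\mathrm{he}_t|\le(2U)^t/\sqrt{t!}\le S$ on $[-U,U]$. Since $\mathrm{he}_t'=\sqrt t\,\mathrm{he}_{t-1}$, the Lipschitz constant there is at most $\sqrt\tau S$.

Under any cluster, $u=\langle w_j,z\rangle$ is Gaussian with variance one and mean at most $R\le U/2$ in absolute value. Hence $|u|>U$ has probability at most $2e^{-U^2/8}$, and
$$\|\mathrm{he}_t(u)\|_{L^4}\le(R+3\sqrt\tau)^t/\sqrt{t!}\le S.$$
Replacing $\mathrm{he}_t$ by the cosine sum from (F4) thus causes an $L^2$ error of at most
$$\delta+2S\big(2e^{-V^2\tau A/8}\big)^{1/4}.$$
Take $\delta=\frac12K^{-5}A^{-C_1\tau}$. For a large enough constant $V$, the second term is at most $\delta$ for all $A\ge2$. We obtain a cosine sum $\psi_i$ of complexity $A^{O(\tau)}=K^{O(\log A)}$ with $\|\psi_i-F_\tau\|_k\le K^{-5}$. With Steps 1 and 2, this proves the first claim.

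**Step 5: distinct labels.** We may now take $\ell(k)=k$. Give cluster $k$ the level $\lfloor2|\mu_k|^2/\Delta^2\rfloor$, which is at most $J=\lfloor2\beta^2\rfloor$. If $l\ne k$ and the level of $l$ is at most that of $k$, then
$$\langle\mu_k,\mu_l\rangle=\tfrac12\big(|\mu_k|^2+|\mu_l|^2-|\mu_k-\mu_l|^2\big)\le|\mu_k|^2-\Delta^2/4.$$
Let $\chi$ equal $0$ below $-\Delta^2/6$, equal $1$ above $-\Delta^2/12$, and be linear in between. Define
$$T_k(z)=\chi\big(\langle\mu_k,z\rangle-|\mu_k|^2\big),\qquad
\psi_k=T_k\prod_{j>\operatorname{level}(k)}\Big(1-\sum_{\operatorname{level}(l)=j}T_l\Big).$$

Suppose that $z=\mu_l+g$ and that $|\langle\mu_{k'},g\rangle|\le\Delta^2/12$ for all $k'$. Then $T_l(z)=1$, and $T_{k'}(z)=0$ for every other $k'$ of the same or a higher level. If $l$ has a higher level than $k$, one factor of $\psi_k$ vanishes. Otherwise the product equals one. In both cases $\psi_k(z)=\mathbb 1[k=l]$. The condition on $g$ fails with probability at most $2Ke^{-\Delta^2/(288\beta^2)}\le2K^{1-8\beta^2}$.

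Apply (F4) to $\chi$ with $U=3R^2$ and $\delta=K^{-J-5}/(J+1)$. This turns $\psi_k$ into a cosine sum of complexity $K^{O(1)}$ that is bounded by $K^J$. Where the condition on $g$ holds, its error is at most $(J+1)K^J\delta=K^{-5}$. The remaining event contributes at most $8K^{2J+1-8\beta^2}\le8K^{-15}$ to the squared error. $\square$

The next lemma converts cosines to any activation admitted by the MMGAN theorem. It is a variant of the integral representation of Murata (1996).

**Lemma 4.** *Let $\phi$ be nonconstant, bounded and continuous. For all $T\ge1$ and $\theta\in\mathbb R$ there is a signed measure $\nu$ of total variation at most $CT$ such that*
$$\Big|\cos(t+\theta)-\int\phi(ut+v)\,d\nu(u,v)\Big|\le C(1+|t|)/T\quad\text{for all }t\in\mathbb R.$$

*Proof.* Choose a smooth compactly supported $\rho$ such that $\psi=\phi*\rho$ is nonconstant. As $\psi$ is bounded, $\psi''(t_0)\ne0$ for some $t_0$. For a smooth bump $\chi\ge0$ supported close enough to $1$, the function
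$$\Phi(t)=\int\psi''(ut)\chi(u)\,du$$
is nonzero at $t_0$. It is an integral of functions $\phi(ut+v)$ against a finite measure. Two integrations by parts in $u$ give $|\Phi(t)|\le C/(1+t^2)$.

After rescaling the argument of $\Phi$, we may assume $\widehat\Phi(1)\ne0$. Then, for a suitable $\theta'$,
$$\cos(t+\theta)=|\widehat\Phi(1)|^{-1}\int\Phi(t-s)\cos(s+\theta')\,ds.$$
Restrict the integral to $|s|\le T$. The error is $O(1/T)$ for $|t|\le T/2$ and $O(1)$ everywhere. $\square$

**Theorem 2.** *Let $\phi$ be nonconstant and continuous with $|\phi|\le1$. There is $C=C(\alpha,\beta,\phi)$ such that the following holds for all sufficiently large $K$ and all $d,p$. Take any layout, and for each label $i$ a cosine sum $G_i:\mathbb R^d\to\mathbb R^p$ of complexity $K$. Then some network $G$ with activation $\phi$, of width and weight at most $K^{C\log A}$, satisfies*
$$\|G-G_{\ell(k)}\|_k\le1/K\quad\text{for all }k.$$
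*If all labels are distinct, width and weight $K^C$ suffice.*

*Proof.* With $\psi_i$ from Lemma 3, the cosine sum $G^*=\sum_i\psi_iG_i$ satisfies $\|G^*-G_{\ell(k)}\|_k\le3K^{-3}$. Its complexity $B$ is $K^{O(\log A)}$, or $K^{O(1)}$ for distinct labels.

Apply Lemma 4 to each cosine in $G^*$. The error on each cluster is $O(B^2(R+1)/T)$, which is at most $K^{-3}$ for some $T$ polynomial in $B$ and $K$. The result is the expectation of a random neuron $a\,\phi(\langle w,z\rangle+b)$ with $|a|\le B'=O(BT)$.

We finish with Maurey's sampling argument (Barron 1993). For the average of $W$ independent copies of this neuron, the expected sum over all clusters of the squared sampling errors is at most $KB'^2/W$. With $W=\lceil4K^3B'^2\rceil$, some realization has sampling error at most $1/(2K)$ on every cluster. Its weight is at most $B'$. $\square$

The maps $G_i$ are generators for the individual manifolds, and Theorem 2 bounds the cost of merging them. For routing alone, we may take $G_i$ to be a constant in $\mathcal X_i$. The two theorems then give the following.

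**Corollary 1.** *Fix $\phi$ as in Theorem 2. Let $B(K,d)$ be the weight needed to route with error $1/K$, in the worst case over layouts and over manifolds in the ball of radius $K$. For large $K$ and $d\ge\log K$,*
$$K^{c\log A-1}\le B(K,d)\le K^{C\log A}.$$
*As $K\to\infty$ with $d=d(K)$, we have $B(K,d)=K^{O(1)}$ if and only if $\Delta=\Omega(\sqrt d)$. For $d\ge\log^2K$ we have $B(K,d)=K^{\Theta(\log\log K)}$.*

## Conclusions

For unit-variance clusters whose means lie within $O(\Delta)$ of each other, we have determined the worst-case weight of one-hidden-layer routing at error $1/K$, up to constants in the exponent. With one cluster per manifold, polynomial size is possible at distance of order $\sqrt{\log K}$. With shared manifolds, the distance of order $\sqrt d$ used by MMGAN is the threshold for polynomial weight.

Three questions remain open. Our lower bound needs inverse polynomial error, and we do not know whether it holds at constant error. It does not exclude narrow networks with superpolynomial output weights. Finally, the upper bound uses the restriction on the radius of the layout, which may be unnecessary.
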